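\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{A\arabic{atheorem}}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\theremark}{A\arabic{remark}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dH}{d_{\mathrm{Hell}}}
\newcommand{\Ob}{\overline{\Omega}}

\title{One point at a time: Short convergence proofs for approximate inference on log-Gaussian Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two convergence theorems of \citet{Simpson} for log-Gaussian Cox processes. The first states that numerical integration of the intensity moves the posterior distribution, in Hellinger distance, by at most a multiple of the error of the integration rule. We obtain it from the angle between two vectors and the power series of the exponential function, and the Sobolev order no longer has to be an integer. The second gives the rate $h^{1-\epsilon}$ when a Mat\'ern prior is replaced by finite elements of size $h$. We obtain it from one energy estimate and the moments of scalar Gaussian variables. The same argument allows mass lumping and proves the conjecture of \citet{Simpson} that this rate holds for the two approximations combined.
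\end{abstract}

\section{Introduction}

The positions of trees in a forest, or of accidents on a road network, are often modelled as a Poisson process whose log-intensity is a Gaussian random field \citep{Moller}. The posterior distribution of this field cannot be used as it stands, because the field is infinite-dimensional and the likelihood contains the integral of its exponential. \citet{Simpson} replaced the integral by a quadrature rule and the field by the finite element model of \citet{Lindgren}, and gave a convergence theorem for each replacement.

Their proofs draw on a good deal of theory. For the quadrature theorem, they check the hypotheses of a perturbation theorem of \citet{Cotter} by means of results on composition operators in Sobolev spaces \citep{Bourdaud}, and obtain a rate for integer orders. For the finite element theorem, they first extend an abstract result of \citet{Dashti}. They then adapt a duality argument of \citet{Scott} to right-hand sides as rough as white noise, which calls for Sobolev spaces of negative and fractional order. A rate for the combined error is left as a conjecture.

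The closest later work that we know is that of \citet{Bolin}, who prove Hellinger rates for the midpoint rule on metric graphs, again through general perturbation theory, in a setting where the field is not discretised. For bounded likelihoods, \citet{Sprungk} shows that posterior error is controlled by prior moments of the error in the log-likelihood, and we adopt this point of view. On the side of the prior, \citet{Cox} prove rates in H\"older norms for Galerkin approximations with Dirichlet boundary conditions, and \citet{Almeida} prove rates for the covariance function under mass lumping. We borrow from \citet{Cox} the device of reading a pointwise variance as the squared norm of a linear functional. None of the theorems in these papers is assumed here.

Our first aim is to prove both theorems of \citet{Simpson} from textbook facts. Two observations remove most of the work. A Gaussian measure integrates the exponential of any multiple of the Sobolev norm, so the crudest bound on $\exp(Z)$, obtained by summing its power series, can replace the composition theorems. Also, the likelihood is built from values of the field at single locations, so it is enough to bound the finite element error in variance at each location, and this requires only square-integrable right-hand sides. Our second aim is to show that the shorter proofs give more: they remove the restriction to integer orders and settle the conjecture.

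\section{Log-Gaussian Cox processes and their approximate likelihoods} \label{sec:model}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain, and fix the observed points $y_1,\ldots,y_N\in\Ob$. For a continuous function $z$ and a finite measure $\rho$ on $\Ob$, put
\[
S(z)=\sum_{j=1}^N z(y_j),\qquad \ell_\rho(z)=\exp\Big\{S(z)-\int e^{z}\,d\rho\Big\}.
\]
Up to a constant factor, Lebesgue measure $\rho_0$ gives the exact likelihood of the log-intensity $z$. A rule with nodes $\tilde s_i$ and weights $a_i\geq0$ corresponds to $\rho_p=\sum_{i=1}^p a_i\delta_{\tilde s_i}$. In every case
\begin{equation}\label{eq:dom}
0<\ell_\rho(z)\leq e^{S(z)}.
\end{equation}
If the prior is the law of a continuous Gaussian field $X$, then $S(X)$ is a Gaussian variable, so $0<E\{\ell_\rho(X)\}<\infty$. The posterior distribution $\mu(X,\rho)$ is therefore well defined, and a functional $G$ has posterior expectation
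\[
E_{\mu(X,\rho)}(G)=E\{G(X)\ell_\rho(X)\}/E\{\ell_\rho(X)\}.
\]
The Hellinger distance $\dH$ between two distributions is $2^{-1/2}$ times the $L^2$ distance between the square roots of their densities.

Non-negativity of the weights is implicit in \citet{Simpson}, who rely on it to read the approximate likelihood as a Poisson likelihood and to bound it from above. Without it the approximate posterior need not exist. Indeed, if $a_1<0$ and the values $X(\tilde s_i)$ have a nonsingular covariance matrix, then $E\{\ell_{\rho_p}(X)\}=\infty$, since no Gaussian density integrates $\exp(|a_1|e^x)$.

\section{Stochastic partial differential equations and finite elements} \label{sec:spde}

For the second theorem, $\Omega$ is a convex polygon in $\mathbb{R}^2$ and $Z$ solves
\begin{equation}\label{eq:spde}
\tau(\kappa^2-\Delta)Z=W
\end{equation}
with Neumann boundary conditions, where $W$ is white noise and $\kappa,\tau>0$ are fixed. Take a mesh from a quasi-uniform family of triangulations of $\Omega$. Write $h$ for its longest edge, $s_1,\ldots,s_n$ for its nodes and $\phi_1,\ldots,\phi_n$ for the piecewise linear functions with $\phi_i(s_j)=\delta_{ij}$. The approximate field of \citet{Lindgren} is
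\begin{equation}\label{eq:fem}
Z_h=\sum_{i=1}^n z_i\phi_i,\qquad \tau(\kappa^2M+A)z\sim N(0,M),\qquad A_{ij}=\int_\Omega\nabla\phi_i\cdot\nabla\phi_j\,ds.
\end{equation}
The Galerkin method takes $M_{ij}=\int\phi_i\phi_j\,ds$, whereas computations use the lumped matrix, which is diagonal with $M_{ii}=\int\phi_i\,ds$. We allow either.

Let $\pi_h(s)$ be the node whose basis function is largest at $s$, with ties resolved by index. This is a vertex of every triangle containing $s$, so $|\pi_h(s)-s|\leq h$. The dual cell $V_i=\{s:\pi_h(s)=s_i\}$ takes one third of the area of each triangle at $s_i$, whence $|V_i|=\int\phi_i\,ds$. The integration rule of \citet{Simpson} is $\rho_h=\sum_i|V_i|\delta_{s_i}$, which is the image of $\rho_0$ under $\pi_h$.

\section{Convergence of the posterior distributions} \label{sec:results}

We state the results here in their simplest form; the Appendix contains the general versions and all proofs. The first concerns numerical integration under a fixed prior.

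\begin{theorem}\label{thm:one}
Let $Z$ be a Gaussian field with paths almost surely in $H^k(\Omega)$, for some real $k>d/2$. If the rule $\rho_p$ has error at most $\psi(p)$ on the unit ball of $H^k(\Omega)$, then the Hellinger distance between $\mu(Z,\rho_0)$ and $\mu(Z,\rho_p)$ is $\mathcal{O}\{\psi(p)\}$.
\end{theorem}

The case $\psi(p)=\mathcal{O}(p^{-k})$ is Theorem 1 of \citet{Simpson}. The second result concerns the discretised prior, alone and together with numerical integration.

\begin{theorem}\label{thm:two}
In the setting of Section \ref{sec:spde}, let $G$ be Lipschitz with respect to the $L^2(\Omega)$ norm or the supremum norm. For every $\epsilon>0$ there is a constant $C$, independent of the mesh, such that
\begin{align}
|E_{\mu(Z,\rho)}(G)-E_{\mu(Z_h,\rho)}(G)|&\leq Ch^{1-\epsilon}\qquad(\rho=\rho_0,\rho_h),\label{eq:same}\\
|E_{\mu(Z,\rho_0)}(G)-E_{\mu(Z_h,\rho_h)}(G)|&\leq Ch^{1-\epsilon}.\label{eq:both}
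\end{align}
\end{theorem}

Inequality \eqref{eq:same} is Theorem 2 of \citet{Simpson}, and \eqref{eq:both} is the conjecture in their appendix, of which we know no earlier proof. Theorem \ref{thm:spde} below establishes both for the class of locally Lipschitz functionals used in that appendix.

\section{Discussion and future work}

Theorem \ref{thm:two} cannot be deduced by applying Theorem \ref{thm:one} to the solution of \eqref{eq:spde}, whose paths just fail to have one derivative in $L^2(\Omega)$. In the plane, neither $S(z)$ nor $\int e^z\,ds$ is bounded on balls of $L^2(\Omega)$ or of $H^r(\Omega)$ with $r<1$. This is an obstacle for any argument that needs the log-likelihood to be locally Lipschitz on these spaces, as the abstract theorem of \citet{Simpson} does. The obstacle disappears when expectations are taken before integrating over space.

Like the original results, ours hold for fixed data and fixed hyperparameters, and the constants grow with the number of observed points. It would be useful to have bounds that can be integrated over a prior on $\kappa$ and $\tau$. Non-convex windows also need further work, since the elliptic regularity used below fails at re-entrant corners.

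\appendix
\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Approximation of the likelihood}

The letter $C$ denotes constants that do not depend on $p$ or on the mesh. For a real random variable $X$ we write $\norm{X}_q=(E|X|^q)^{1/q}$, with $q<\infty$, while $\norm{\cdot}_\infty$ is the supremum norm on $\Ob$. The space $H^\alpha(\Omega)$ consists of restrictions of functions in $H^\alpha(\mathbb{R}^d)$, with the quotient norm; on a Lipschitz domain this is equivalent to the intrinsic definition.

Fernique's theorem \citep[Theorem 2.8.5]{Bogachev} states that a Gaussian element $Z$ of a separable Banach space satisfies $E\{\exp(\eta\norm{Z}^2)\}<\infty$ for some $\eta>0$, and hence $E\{\exp(c\norm{Z})\}<\infty$ for all $c$. It applies to a continuous Gaussian field with paths in $H^\alpha(\Omega)$, $\alpha\geq0$, because the functionals $z\mapsto\int zg\,ds$ with $g\in L^2(\Omega)$ are Gaussian and dense in the dual.

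We also use the classical fact \citep{Strichartz} that for $\alpha>d/2$ the elements of $H^\alpha(\Omega)$ are continuous on $\Ob$ and, for some $K$,
\begin{equation}\label{eq:algebra}
\norm{f}_\infty\leq K\norm{f}_{H^\alpha},\qquad \norm{fg}_{H^\alpha}\leq K\norm{f}_{H^\alpha}\norm{g}_{H^\alpha}.
\end{equation}
Its proof is brief. On $\mathbb{R}^d$ we have $\norm{f}_{H^\alpha}=\norm{w\hat f}_{L^2}$ with $w(\xi)=(1+|\xi|^2)^{\alpha/2}$. Since $1/w\in L^2$, the Cauchy--Schwarz inequality gives $\norm{\hat f}_{L^1}\leq C\norm{f}_{H^\alpha}$, which yields continuity and the first bound. Since $w(\xi+\zeta)\leq2^\alpha\{w(\xi)+w(\zeta)\}$, we have $w|\hat f*\hat g|\leq2^\alpha(|w\hat f|*|\hat g|+|\hat f|*|w\hat g|)$, and Young's inequality yields the second. Taking infima over extensions transfers both bounds to $\Omega$.

\begin{atheorem}\label{thm:quad}
Let $Z$ be a Gaussian field with paths almost surely in $H^\alpha(\Omega)$, where $\alpha>d/2$. Suppose that, for some real $\gamma\leq\alpha$ and all $f\in H^\alpha(\Omega)$,
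\begin{equation}\label{eq:rule}
\Big|\int f\,d\rho_0-\int f\,d\rho_p\Big|\leq C\psi(p)\norm{f}_{H^\gamma}.
\end{equation}
Then $\dH\{\mu(Z,\rho_0),\mu(Z,\rho_p)\}\leq C\psi(p)$ for every $p$.
\end{atheorem}

\begin{proof}
The random variables $u=\ell_{\rho_0}(Z)^{1/2}$ and $v=\ell_{\rho_p}(Z)^{1/2}$ are positive and square-integrable, so the angle $\theta$ between them is acute. The square roots of the posterior densities with respect to the prior are $u/\norm{u}_2$ and $v/\norm{v}_2$, and $\norm{u}_2\sin\theta$ is the distance from $u$ to the line spanned by $v$. Hence
\[
\dH^2=1-\cos\theta\leq\sin^2\theta\leq\norm{u-v}_2^2/\norm{u}_2^2,
\]
where the denominator does not depend on $p$. By \eqref{eq:algebra},
\[
\norm{e^Z}_{H^\alpha}\leq\sum_{m=0}^\infty\frac{\norm{Z^m}_{H^\alpha}}{m!}\leq\norm{1}_{H^\alpha}\exp(K\norm{Z}_{H^\alpha}),\qquad S(Z)\leq NK\norm{Z}_{H^\alpha}.
\]
The function $x\mapsto e^{-x/2}$ is a contraction on $[0,\infty)$, so \eqref{eq:rule} and $\gamma\leq\alpha$ give
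\[
|u-v|\leq e^{S(Z)/2}\Big|\int e^Z\,d\rho_0-\int e^Z\,d\rho_p\Big|\leq C\psi(p)\exp\{(1+N/2)K\norm{Z}_{H^\alpha}\}.
\]
The last factor is square-integrable by Fernique's theorem.
\end{proof}

\begin{remark}
Theorem \ref{thm:one} is the case $\gamma=\alpha=k$. Theorem A1 of \citet{Simpson} asserts convergence when $\psi(p)\to0$, and the rate when $\gamma$ is an integer; both assertions follow. The idea of bounding the Hellinger distance through square roots of unnormalised densities, so that only one normalising constant appears, is known; see for example \citet{Cui}.
\end{remark}

\subsection{Approximation of the random field}

From now on we work in the setting of Section \ref{sec:spde}. As $h$ is bounded by the diameter of $\Omega$, it suffices to consider $0<\epsilon<1/2$. Write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $U_h$ for the span of the $\phi_i$. For $f\in L^2(\Omega)$, let $Tf\in H^1(\Omega)$ solve the Neumann problem
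\begin{equation}\label{eq:weak}
(\nabla Tf,\nabla v)+\kappa^2(Tf,v)=(f,v),\qquad v\in H^1(\Omega).
\end{equation}
We need four standard facts.
\begin{enumerate}
\item[(i)] On a convex domain, $\norm{Tf}_{H^2}\leq C\norm{f}_{L^2}$ \citep[Theorem 3.2.1.3]{Grisvard}.
\item[(ii)] In the plane, $H^2(\Omega)$ embeds continuously in the H\"older space $C^{1-\epsilon}(\Ob)$, and $H^1(\Omega)$ in $L^{2/\epsilon}(\Omega)$ \citep[Theorem 4.12]{Adams}.
\item[(iii)] The nodal interpolant $w\in U_h$ of $u\in H^2(\Omega)$ satisfies $\norm{u-w}_{H^1}+\norm{u-w}_\infty\leq Ch\norm{u}_{H^2}$ \citep[Theorem 4.4.20]{Brenner}.
\item[(iv)] Every $v\in U_h$ satisfies $\norm{v}_\infty\leq Ch^{-\epsilon}\norm{v}_{L^{2/\epsilon}}$ \citep[Theorem 4.5.11]{Brenner}.
\end{enumerate}

To treat the two mass matrices together, put $Jv=v$ in the Galerkin case and $Jv=v\circ\pi_h$ in the lumped case, as in the box method \citep{Bank}. Since $\phi_i\circ\pi_h$ is the indicator of $V_i$, in both cases $M_{ij}=(J\phi_i,J\phi_j)$. Since $v\in U_h$ is affine on each triangle, $|v-Jv|\leq h|\nabla v|$ almost everywhere, so
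\begin{equation}\label{eq:lump}
\norm{v-Jv}_{L^2}\leq h\norm{\nabla v}_{L^2},\qquad v\in U_h.
\end{equation}
The form $b(u,v)=(\nabla u,\nabla v)+\kappa^2(Ju,Jv)$ has matrix $\kappa^2M+A$, and \eqref{eq:lump} shows that $\norm{v}_{H^1}^2\leq Cb(v,v)$ on $U_h$. Define $T_hf\in U_h$ by
\[
b(T_hf,v)=(f,Jv),\qquad v\in U_h.
\]
The following lemma is the usual energy argument for a perturbed Galerkin method.

\begin{lemma}\label{lem:fem}
For all $f\in L^2(\Omega)$, $\norm{Tf-T_hf}_\infty\leq Ch^{1-\epsilon}\norm{f}_{L^2}$.
\end{lemma}

\begin{proof}
Let $\norm{f}_{L^2}=1$, let $w$ be the nodal interpolant of $u=Tf$, and put $v=T_hf-w$. By \eqref{eq:weak}, $(f-\kappa^2u,v)=(\nabla u,\nabla v)$, and therefore
\begin{align*}
b(v,v)&=(f,Jv)-(\nabla w,\nabla v)-\kappa^2(Jw,Jv)\\
&=(f-\kappa^2u,Jv-v)+(\nabla u-\nabla w,\nabla v)+\kappa^2(u-Jw,Jv).
\end{align*}
By (i), (iii) and \eqref{eq:lump}, each of the last three terms is at most $Ch\norm{v}_{H^1}$; for the third, write $u-Jw=(u-w)+(w-Jw)$. Thus $\norm{v}_{H^1}\leq Ch$, and (iv) and (ii) give $\norm{v}_\infty\leq Ch^{1-\epsilon}$. Finally, $\norm{u-w}_\infty\leq Ch$ by (iii).
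\end{proof}

Now drive both fields with the same noise. Expand $W/\tau=\sum_k\xi_kf_k$, where $(f_k)$ is an orthonormal basis of $L^2(\Omega)$ and the $\xi_k$ are independent $N(0,\tau^{-2})$ variables, and set
\[
Z(s)=\sum_k\xi_k\,Tf_k(s),\qquad Z_h(s)=\sum_k\xi_k\,T_hf_k(s).
\]
The first field is the solution of \eqref{eq:spde}. The coefficients $z$ of the second satisfy $\{(\kappa^2M+A)z\}_i=\sum_k\xi_k(f_k,J\phi_i)$, and this vector has covariance $\tau^{-2}M$, so $Z_h$ has the law \eqref{eq:fem}.

If $F$ is a bounded linear functional on $L^2(\Omega)$, then by Parseval's identity $\sum_k\xi_kF(f_k)$ converges to a centred Gaussian variable with variance $\tau^{-2}\norm{F}^2$. Take for $F(f)$ the values $Tf(s)$ and $T_hf(s)$ and the differences $Tf(s)-Tf(t)$ and $Tf(s)-T_hf(t)$. Then (i), (ii) and Lemma \ref{lem:fem} give, for all $s,t\in\Ob$,
\begin{gather}
\var\{Z(s)\}+\var\{Z_h(s)\}\leq C,\qquad \var\{Z(s)-Z_h(t)\}\leq C(|s-t|+h)^{2-2\epsilon},\label{eq:var}\\
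\var\{Z(s)-Z(t)\}\leq C|s-t|^{2-2\epsilon}.\label{eq:incr}
\end{gather}

Inequality \eqref{eq:incr}, which holds for every small $\epsilon$, supplies the regularity of $Z$. By Kolmogorov's criterion \citep[Theorem I.2.1]{Revuz}, $Z$ has a continuous version, which we use, whose H\"older constants of every order below one have finite moments. Its paths lie in $H^r(\Omega)$ for $0<r<1$, because $\iint\var\{Z(s)-Z(t)\}|s-t|^{-2-2r}\,ds\,dt<\infty$.

\subsection{Convergence of posterior expectations}

We consider the functionals of \citet[Theorems A2 and A3]{Simpson}. These are the maps $G:L^2(\Omega)\to\mathbb{R}$ for which there is an $r\in[0,1)$ such that, for every $\eta>0$ and some $C_\eta$,
\begin{equation}\label{eq:G}
|G(f)-G(g)|\leq C_\eta\exp\{\eta(\norm{f}_{H^r}^2+\norm{g}_{L^2}^2)\}\norm{f-g}_{L^2},\qquad f\in H^r(\Omega),\ g\in L^2(\Omega).
\end{equation}

\begin{atheorem}\label{thm:spde}
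In the setting of Section \ref{sec:spde}, let $G$ satisfy \eqref{eq:G} and let $R,\epsilon>0$. Let $\rho$ be a measure on $\Ob$ of mass at most $R$, and let $\rho'$ be its image under a measurable map $\pi:\Ob\to\Ob$ with $|\pi(s)-s|\leq h$ for all $s$. Then
\[
|E_{\mu(Z,\rho)}(G)-E_{\mu(Z_h,\rho')}(G)|\leq Ch^{1-\epsilon},
\]
where $C$ does not depend on the mesh, on $\rho$ or on $\pi$.
\end{atheorem}

\begin{proof}
Put $\delta=h^{1-\epsilon}$, $g=G(Z)$, $S=S(Z)$, $\Lambda=\int e^Z\,d\rho$ and $\ell=e^{S-\Lambda}$, and use primes for the same quantities formed from $Z_h$ and $\rho'$. Let $m=E(g\ell)/E(\ell)$ and $m'=E(g'\ell')/E(\ell')$ be the two posterior expectations. Since $E\{(g-m)\ell\}=0$,
\begin{equation}\label{eq:ratio}
m'-m=\frac{E\{(g'-g)\ell'\}+E\{(g-m)(\ell'-\ell)\}}{E(\ell')}.
\end{equation}
The estimates below also show that all these expectations exist.

By \eqref{eq:var}, the centred Gaussian variables $Z(s)$, $Z_h(s)$, $S$ and $S'$ have uniformly bounded variances, so each moment of their exponentials is uniformly bounded. Hence \eqref{eq:dom} gives $\norm{\ell}_2\leq C$, and Jensen's inequality gives $E(\ell)\geq\exp\{-E(\Lambda)\}\geq1/C$, as in \citet[Proposition 6]{Sprungk}. The same bounds hold for $\ell'$.

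To compare the likelihoods, apply $|e^x-e^y|\leq(e^x+e^y)|x-y|$ twice. The inequalities of Minkowski and H\"older, with \eqref{eq:var} and \eqref{eq:dom}, yield
\begin{align*}
\norm{\Lambda-\Lambda'}_4&\leq\int\norm{e^{Z(s)}+e^{Z_h\{\pi(s)\}}}_8\,\norm{Z(s)-Z_h\{\pi(s)\}}_8\,\rho(ds)\leq C\delta,\\
\norm{\ell-\ell'}_2&\leq\norm{e^S+e^{S'}}_4\,(\norm{S-S'}_4+\norm{\Lambda-\Lambda'}_4)\leq C\delta.
\end{align*}

To compare the functionals, use Jensen's inequality over $\Omega$ and \eqref{eq:var}. For a small enough $\eta>0$, independent of the mesh,
\begin{align*}
E(\norm{Z-Z_h}_{L^2}^4)&\leq|\Omega|\int_\Omega\norm{Z(s)-Z_h(s)}_4^4\,ds\leq C\delta^4,\\
E\{\exp(8\eta\norm{Z_h}_{L^2}^2)\}&\leq|\Omega|^{-1}\int_\Omega E[\exp\{8\eta|\Omega|Z_h(s)^2\}]\,ds\leq C,
\end{align*}
and $E\{\exp(8\eta\norm{Z}_{H^r}^2)\}<\infty$ by Fernique's theorem. H\"older's inequality in \eqref{eq:G} now gives $\norm{g-g'}_2\leq C\delta$. Comparing $G(Z)$ with $G(0)$ in the same way gives $\norm{g}_2\leq C$, and so $|m|\leq C$. The Cauchy--Schwarz inequality in \eqref{eq:ratio} completes the proof.
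\end{proof}

Taking $\pi$ to be the identity gives \eqref{eq:same}, and with $\rho=\rho_h$ it gives Theorem A3 of \citet{Simpson}. Taking $\rho=\rho_0$ and $\pi=\pi_h$ gives \eqref{eq:both} and their conjecture. The supremum norm case of Theorem \ref{thm:two} is supplied by the next remark.

\begin{remark}
The proof uses $G$ only through the bounds on $\norm{g}_2$ and $\norm{g-g'}_2$. Suppose that $G$ is Lipschitz in the supremum norm, and let $B$ be the H\"older constant of $Z$ of order $1-2\epsilon$. Then $\norm{B}_2<\infty$, so $\norm{g}_2<\infty$. On each triangle $Z_h$ is a convex combination of its values at the vertices, so
\[
\norm{Z-Z_h}_\infty\leq Bh^{1-2\epsilon}+\max_i|Z(s_i)-Z_h(s_i)|.
\]
There are $n\leq Ch^{-2}$ nodes, so for $q=2/\epsilon$ the maximum has $\norm{\cdot}_q$ norm at most $Cn^{1/q}h^{1-\epsilon}\leq Ch^{1-2\epsilon}$. Thus $\norm{g-g'}_2\leq Ch^{1-2\epsilon}$, and as $\epsilon$ is arbitrary, Theorem \ref{thm:spde} holds for such $G$ too.
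\end{remark}

\begin{remark}
Inequality \eqref{eq:both} also holds for any composite rule whose nodes lie in their triangle and whose weights on each triangle are non-negative and sum to its area. Cut the triangle into pieces with these areas, and let $\pi$ send each piece to its node.
\end{remark}

\end{document}
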